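# Quadratic Convergence Is Optimal for Low-Rank Matrix Recovery Unless the Data Are Stored

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many reads of Gaussian linear measurements are needed to recover a well-conditioned $d\times d$ matrix of rank $r=o(d)$ to high accuracy $\epsilon$. For streaming algorithms with $S$ bits of memory, enough to run the Gauss–Newton method, the optimal number of reads is

$$(2+o(1))\,rd\,\log_2\frac{\log(1/\epsilon)}{1+S/(rd^3)}$$

as the ratio inside the logarithm grows. Thus the number of correct digits can at best double every $2rd$ reads. The lower bound allows unlimited computation and any number of passes, and it has a version for adaptive access to mini-batches or single measurements. It follows from a generic theorem that turns the curvature of a model into a limit on the order of convergence. The same theorem gives a memory hierarchy for random polynomial systems in $d$ unknowns: between about $d^p$ words and $d^{p+1}$ bits of memory, the optimal order of convergence is exactly $p$.

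## 1 Introduction

In matrix sensing, a matrix $X^*\in\mathbb R^{d\times d}$ of rank $r$ is to be recovered from measurements $y_i=\langle A_i,X^*\rangle$. For Gaussian $A_i$, a sample of size $N=O(rd)$ suffices (Candès and Plan, 2011). Such a sample consists of order $rd^3$ numbers, while the answer has only about $2rd$ degrees of freedom. Scalable algorithms therefore read the data repeatedly and keep only a summary.

Wang, Zhang and Gu (2017) used variance reduction to lower the number of reads. They split the data into mini-batches of size $b$, keep a $d\times d$ snapshot gradient, and state a bound of $O((N+\kappa^2b)\log(1/\epsilon))$ reads, where $\kappa$ is the condition number of $X^*$. They compare methods by the error reached after a given number of effective data passes. This raises the question of how small that error can be for any algorithm.

Linear convergence is not the limit. The Gauss–Newton method keeps $O((rd)^2)$ numbers and converges quadratically, and an algorithm that keeps all the data needs only one pass. These two differ in memory by a factor of $d/r$. The extra space could hold past Jacobians, sketches of second derivatives, or summaries unrelated to derivatives. Lower bounds for linear regression do not reach this range, because a linear problem with $2rd$ unknowns already fits in memory.

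We show that no use of this space improves the order of convergence.

### 1.1 Our Contributions

- We prove matching bounds, including the leading constant, on the number of reads in Gaussian matrix sensing (Theorem 4.5 and Corollary 4.6). Keeping $\Lambda$ bits for each entry of the data buys a head start of order $\Lambda$ digits. After that, Gauss–Newton is optimal.
- The lower bound covers data reuse and adaptive choice of mini-batches. It restricts only the number of bits extracted in each access.
- We derive it from a generic theorem (Theorem 4.3). Its main ingredient, Lemma 5.2, holds for every bounded prior. Roughly, a short summary of Gaussian measurements cannot use the labels to a precision finer than the distance from the posterior to a low-dimensional linear subspace.
- For rank-one tensor sensing, we determine the optimal order of convergence as a function of memory (Corollary 4.8).

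The algorithms in our upper bounds are variants of known ones. The lower bounds are the new part.

### 1.2 Organization and Notation

Section 2 reviews related work. Section 3 defines the computational models and the examples. Section 4 states the results, Section 5 proves the generic theorem, and Section 6 concludes. The remaining proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\sigma_j(\cdot)$ for the $j$-th largest singular value. The orthogonal projection onto a subspace $E$ is $P_E$. For a symmetric set $\mathcal K$, the norm $\|\cdot\|_{\mathcal K}$ has unit ball $\mathrm{conv}(\mathcal K)$. The density of $N(0,s^2I_m)$ is $\varphi_s$. Gaussian vectors and matrices have independent standard entries unless stated otherwise. The positive constants $c,C$ may change from line to line. They depend only on the fixed parameters $L,c_0,p,k,\delta$ introduced below.

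## 2 Related Work

### 2.1 Nonconvex Low-Rank Matrix Recovery

Factored gradient descent converges linearly (Tu et al., 2016). Later work removed the condition number from the rate (Tong et al., 2021) and improved the sample size (Stöger and Zhu, 2024; Li and Huang, 2026). Gauss–Newton methods converge quadratically near the solution (Zilber and Nadler, 2022; Luo et al., 2024). Our Algorithm 1 is essentially the method of Luo et al.

The maximal order of an iteration is a classical subject (Traub, 1964; Brent et al., 1973). In several variables, Woźniakowski (1974) showed that derivatives kept from earlier iterates do not raise the order. These results concern worst-case equations and methods that see only values and derivatives. We treat random equations and arbitrary summaries.

### 2.2 Lower Bounds under Memory Constraints

The closest work concerns one-pass linear regression in dimension $D$. Building on Raz (2017), Sharan et al. (2019) showed that $D^2/4$ bits of memory force $\Omega(D\log\log(1/\epsilon))$ samples for small $\epsilon$. They also asked what happens when stored examples can be read again. OpenAI (2026) proved the tight one-pass bound $\Omega(D\log(1/\epsilon))$ for $O(D^2)$ bits. In these results the obstruction is that a linear system does not fit in memory. In our setting it does fit, and the obstruction is curvature.

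Other memory lower bounds concern linear prediction (Dagan et al., 2019), parity learning in several passes (Lyu et al., 2023), and planted problems (Dudeja and Hsu, 2022; Garg et al., 2026). Kacham and Woodruff (2023) bound the number of rounds of adaptive linear measurements needed for matrix recovery to constant accuracy.

We borrow three ideas. The rectangle property of transcripts comes from communication complexity. High moments of random projections are the main tool in the regression bounds above. Our argument that revealing a few directions removes all atypical behavior is in the spirit of the pinning lemma of Montanari (2008).

## 3 Methodology

### 3.1 Mini-Batch and Streaming Algorithms

Let $X^*$ lie in a finite-dimensional Euclidean space $\mathbb H$. The data are $N$ independent measurements $(A_i,y_i)$, where $A_i$ is Gaussian in $\mathbb H$ and

$$y_i=\langle A_i,X^*\rangle+\nu\xi_i,\qquad \xi_i\sim N(0,1),\quad \nu\ge0 .$$

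We write a group of $m$ measurements as $Z=(\mathcal A,y)$, with $\mathcal A:\mathbb H\to\mathbb R^m$. An algorithm *succeeds* if its output satisfies $\|\widehat X-X^*\|\le\epsilon$. Algorithms may use a free random seed and unlimited computation.

**Definition 3.1.** A *batch algorithm* works on a fixed partition of the data into batches of size $b$. In each of $T$ accesses, it chooses a batch and a Borel function with values in $\{0,1\}^S$, and receives the value of the function on that batch. Its choices and its output may depend on all earlier answers. It makes $bT$ *reads*.

For example, an access may return the gradient of the loss on a batch in finite precision. Large batches can be split, since gradients add. This covers the algorithm of Wang et al. (2017).

**Definition 3.2.** A *streaming algorithm* makes $P$ passes over the data in a fixed order and keeps $S$ bits between consecutive measurements. It makes $PN$ reads.

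For every $b$, a streaming algorithm is a batch algorithm with $T=P\lceil N/b\rceil$. We pad the last batch and let each access return the memory state.

### 3.2 Applications to Specific Models

#### 3.2.1 Matrix Sensing

Here $\mathbb H=\mathbb R^{d\times d}$. Let $\mathcal X$ be the set of rank-$r$ matrices whose nonzero singular values lie in $[r^{-1/2},2r^{-1/2}]$. Its members have Frobenius norm in $[1,2]$ and condition number at most $2$. Our upper bound repeats the following step.

> **Algorithm 1** (Gauss–Newton stage)
>
> **Input:** $U,V\in\mathbb R^{d\times r}$ with orthonormal columns, and a group of measurements.
> 1. Let $\mathbb T=\{UB_1^\top+B_2V^\top: B_1,B_2\in\mathbb R^{d\times r}\}$. Record $y_i$ and $P_{\mathbb T}A_i$ for each measurement.
> 2. Compute $Y=\arg\min_{Y'\in\mathbb T}\|\mathcal AY'-y\|$.
>
> **Output:** $Y$, and orthonormal bases $U^+,V^+$ of the ranges of $YV$ and $Y^\top U$.

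#### 3.2.2 Rank-One Tensor Sensing

Here $\mathbb H=(\mathbb R^{d+1})^{\otimes k}$ and $X^*=(1,x^*)^{\otimes k}$ with $x^*\in\mathbb R^d$. Each measurement is a random polynomial equation of degree $k$ in $d$ unknowns.

## 4 Main Theory

In the generic setting, $X^*=\Phi(x)$. The parameter $x$ is uniform on a symmetric convex body $\mathcal K\subset\mathbb R^D$, and $\Phi:\mathbb R^D\to\mathbb H$ is smooth. We impose two conditions.

**Condition 4.1** (Restricted smoothness). There are a constant $L\ge1$ and a compact symmetric set $\mathcal T$ of unit vectors spanning $\mathbb H$ such that the following hold.

1. The body $\mathcal K$ lies in the ball of radius $L$ and has volume at least $(L\sqrt D)^{-D}$.
2. For Gaussian $G\in\mathbb H$, we have $\mathbb E\sup_{X\in\mathcal T}\langle G,X\rangle\le L\sqrt D$.
3. For $x,x'\in3\mathcal K$ and $h\in\mathbb R^D$, we have $\|\Phi(x)\|\le L$ and

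$$\|h\|\le\|\Phi'(x)h\|\le\|\Phi'(x)h\|_{\mathcal T}\le L\|h\|,\qquad \|(\Phi'(x)-\Phi'(x'))h\|_{\mathcal T}\le L\|x-x'\|_{\mathcal K}\|h\| .$$

The second condition concerns an observer who knows $x$ to accuracy $\eta$ and sees $n$ exact measurements. It says that this observer cannot find a $q$-dimensional subspace much closer to $X^*$ than $\eta^p$.

**Condition 4.2** (Curvature of order $p$). There are integers $1\le n\le D$ and $q\ge1$, and constants $p\ge2$ and $c_0\in(0,1)$, with the following property. Let $z\in2\mathcal K$, $0<s\le c_0$ and $0<\eta\le s^4$. Let $X=\Phi(z+\eta w)$ with $w$ uniform on $\mathcal K$, and let $\mathcal A$ be Gaussian with $n$ rows. Then every measurable choice of a subspace $E=E(\mathcal A,\mathcal AX)$ with $\dim E\le q$ satisfies

$$\mathbb P\big(\mathrm{dist}(X,E)<s\eta^p\big)\le s^{c_0D}.$$

### 4.1 Results for the Generic Setting

**Theorem 4.3.** There is a constant $C=C(L,c_0,p)$ such that the following holds under Conditions 4.1 and 4.2 when $q\ge C$. Let $b\le n$, and let $N$ and $\nu\ge0$ be arbitrary. If a batch algorithm succeeds with probability at least $1/2$, then

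$$\log(1/\epsilon)\le C\Big(1+\frac{S}{bq}\Big)\,p^{\,T/\lfloor n/b\rfloor}.$$

**Remark 4.4.** The number of bits $S$ affects only the prefactor. The order $p$ is determined by the geometry. In both of our examples, $n$ can be any fixed fraction of $D$ below one, which is why the leading constants are sharp.

### 4.2 Implications for Specific Models

#### 4.2.1 Matrix Sensing

Throughout this subsection $0<\epsilon\le1/3$. Define

$$H(\Lambda)=\log_2\Big(2+\frac{\log(1/\epsilon)}{1+\Lambda}\Big).$$

**Theorem 4.5.** For every $\delta\in(0,1)$ there are $c,C>0$ such that the following hold for $1\le r\le cd$ and $1\le b\le crd$, with $\Lambda=S/(bd^2)$.

(a) For any $N$ and $\nu\ge0$, a batch algorithm that succeeds with probability at least $1/2$ for every $X^*\in\mathcal X$ makes at least
$$(2-\delta)\,rd\,H(\Lambda)-Crd$$
reads.

(b) If $\nu=0$ and $S\ge C(d^2+brd\log(d/\epsilon))$, some batch algorithm succeeds with probability at least $0.9$ for every $X^*\in\mathcal X$ with at most
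$$(2+\delta)\,rd\,H(\Lambda)+Crd$$
reads. It needs only $N\le Crd\log\log(4r)$ distinct measurements.

**Corollary 4.6.** For streaming algorithms with $N\ge rd$, the bound of Theorem 4.5(a) holds for $PN$ with $\Lambda=S/(rd^3)$. If $\nu=0$ and $S\ge C(rd)^2\log(d/\epsilon)$, a one-pass algorithm attains the number of reads in Theorem 4.5(b) with the same $\Lambda$.

**Remark 4.7.** With $rd^3$ bits of memory, the accuracy attainable after $P$ effective data passes is no better than
$$\exp\big(-C\,2^{PN/((2-\delta)rd)}\big).$$
Gauss–Newton achieves this order with far less memory. The case $b=1$ of Theorem 4.5 also bounds every method that adaptively queries factored gradients of single measurements, with words of up to $d/r$ bits, even if it remembers all of them.

#### 4.2.2 Rank-One Tensor Sensing

**Corollary 4.8.** Fix integers $2\le p\le k$ and $\delta\in(0,1)$. There are $\rho_0,C>0$ such that the following hold for $d\ge C$ and $S\le d^{p+1}$.

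(a) A streaming algorithm with $N\ge d$ that succeeds with probability at least $1/2$ for all $\|x^*\|\le\rho_0$ has
$$PN\ge(1-\delta)\,d\log_p\log(1/\epsilon)-Cd .$$

(b) If $\nu=0$ and $S\ge Cd^p\log(d/\epsilon)$, a one-pass algorithm with $N\le(1+\delta)\,d\log_p\log(1/\epsilon)+Cd$ succeeds with probability at least $0.9$ for all such $x^*$.

## 5 Proof of the Main Theory

Put $\ell(\mathcal A)=\sup_{X\in\mathcal T}\|\mathcal AX\|$, so that $\|\mathcal AX\|\le\ell(\mathcal A)\|X\|_{\mathcal T}$. If $\mathcal A$ has at most $D$ rows, Chevet's inequality and Gaussian concentration give

$$\mathbb P\big(\ell(\mathcal A)\ge(L+1+t)\sqrt D\big)\le e^{-t^2D/2}.\tag{5.1}$$

For $\tau\in(0,1]$ and $u\in\mathbb R^m$, define the kernel
$$\chi_\tau(u)=(\tau+\|u\|/\sqrt m)^{-m}e^{-\|u\|}.$$
Let $dZ$ be the product of the Gaussian law of $\mathcal A$ and Lebesgue measure on $y$. For $\nu>0$ and a Borel set $R$ of values of $Z$, put

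$$f_R(X)=\int_R\varphi_\nu(y-\mathcal AX)\,dZ,\qquad g_{R,\tau}(X)=\int_R\chi_\tau(y-\mathcal AX)\,dZ .$$

Thus $f_R(X)$ is the probability of $R$ when the signal is $X$. The function $g_{R,\tau}$ is its analogue for labels blurred at scale $\tau$. We need two lemmas, which are proved in Appendix B.

**Lemma 5.1** (Kernel bounds).

1. $\varphi_s\le e^{Cm}\chi_\tau$ for $\tau\le s\le3L$.
2. $\int\chi_\tau\le e^{Cm}\log(e/\tau)$.
3. $\chi_\tau(u+v)\le e^{2\sqrt m\|v\|/\tau}\chi_\tau(u)$.

**Lemma 5.2** (Blurring). Let $X$ have any law $\pi$ on the ball of radius $L$ in $\mathbb H$. Let $Z$ consist of $m$ measurements of $X$, with $0<\nu\le\tau\le1$. Put

$$F=\sup_{E(\cdot)}\mathbb P\big(\mathrm{dist}(X,E(Z))<\tau\big),$$

where $E(\cdot)$ ranges over measurable choices of subspaces of dimension at most $q$. Fix a Borel partition of the values of $Z$ into at most $2^{S'}$ cells, and let $R(Z)$ be the cell containing $Z$. Then for every $a>0$,

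$$\mathbb P\big(f_{R(Z)}(X)>e^{2a+C_0m}g_{R(Z),\tau}(X)\big)\le2F+2^{S'+1}e^{-aq},$$

where $C_0$ depends only on $L$.

*Proof of Theorem 4.3.*

**Step 1: Reductions.** An algorithm can add label noise from its seed, so we may assume $\nu=0$. By averaging, we may fix the seed. The batches are independent and identically distributed given $X^*$. We may therefore assume that new batches are opened in order of their index.

We now pass to a very small positive noise level. The algorithm uses finitely many functions, each with finitely many values. Inside the level sets of each function, choose compact sets that carry almost all of the marginal law of a batch. Replace the function by the label of the nearest compact set. For all sufficiently small $\nu>0$, the new algorithm on noisy data agrees with the old one on exact data with probability at least $0.9$.

It thus suffices to treat a deterministic algorithm that succeeds with probability at least $1/3$ for arbitrarily small $\nu>0$.

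**Step 2: Rounds and parameters.** Group the accesses into $K=\lceil T/\lfloor n/b\rfloor\rceil$ rounds of at most $\lfloor n/b\rfloor$ accesses each. Add an empty round $K+1$. Let $\Lambda=S/(bq)$, and let $M\ge10$ be a constant chosen below. Define

$$\lambda_t=(1+\Lambda)(3/2)^t,\qquad a_t=2D\lambda_t,\qquad \beta_t=2a_t+C_0D,\qquad s_t=e^{-M\lambda_t},$$

$$\tau_0=e^{-6M(1+\Lambda)},\qquad \tau_t=s_t\tau_{t-1}^p .$$

Since $p\ge2$, we have

$$\tau_{t-1}\le s_t^4,\qquad\log(1/\tau_t)\le9M(1+\Lambda)p^t.\tag{5.2}$$

Take $\nu\le\tau_{K+1}$. The transcript of the first $t$ rounds has at most $tDq\Lambda\le Dq\lambda_t$ bits.

The data sets that produce a given transcript of $t$ rounds form a product $\prod_jR^t_j$ over the batches. This is because each answer constrains only the batch that was read. For a set $J$ of batches, put $R_J^t=\prod_{j\in J}R_j^t$. Let $\mathcal G_t$ be the event that

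$$f_{R^t_J}(X^*)\le e^{\beta_t}g_{R^t_J,\tau_t}(X^*)\tag{5.3}$$

for every nonempty set $J$ of batches read in round $t$.

**Step 3: Change of measure.** Fix $t\le K+1$ and put $\eta=\tau_{t-1}$. The *pattern* of a transcript of $t$ rounds is $(J_1,\dots,J_t)$, where $J_u$ is the set of batches last read in round $u$. Each $J_u$ contains at most $n$ measurements. Given $x$, the transcript has probability $\prod_uf_{R^t_{J_u}}(\Phi(x))$, with empty sets omitted.

Let $w$ be independent of $x$ and uniform on $\mathcal K$, and put $z=x-\eta w$. The law of $(z,w)$ is at most $2^D$ times the uniform law on $2\mathcal K\times\mathcal K$. Condition 4.1 gives
$$\|\mathcal A(\Phi(x)-\Phi(z))\|\le L^2\eta\,\ell(\mathcal A).$$

Let $u<t$. We have $R^t_{J_u}=R^u_{J_u}$, and $\chi_{\tau_u}\le\chi_\eta$ because $\tau_u\ge\eta$. Write $R=R^t_{J_u}$. On $\mathcal G_u$, Lemma 5.1 and (5.1) give

$$f_R(\Phi(x))\le e^{\beta_u}\int_Re^{2L^2\sqrt D\,\ell(\mathcal A)}\chi_\eta(y-\mathcal A\Phi(z))\,dZ\le e^{\beta_u+CD}\log(e/\eta)\,Q_{z,u}(R).$$

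Here $Q_{z,u}$ is the probability measure obtained by normalizing the integrand. It does not depend on $w$ or on $R$.

For a fixed pattern, define an experiment $\widetilde{\mathbb P}$ as follows.

- Draw $(z,w)$ uniformly from $2\mathcal K\times\mathcal K$, and set $X^*=\Phi(z+\eta w)$.
- Fill $J_t$ with genuine measurements of $X^*$.
- For $u<t$, draw the data in $J_u$ independently from $Q_{z,u}$.
- Fill all other batches with fixed values, and run the algorithm.

Let $\mathcal E$ be any event determined by $X^*$ and the transcript of $t$ rounds. Summing the preceding inequality over transcripts with the given pattern yields

$$\mathbb P\big(\mathcal E\cap\text{pattern}\cap\mathcal G_1\cap\dots\cap\mathcal G_{t-1}\big)\le2^D\prod_{u<t}\big(e^{\beta_u+CD}\log(e/\eta)\big)\cdot\widetilde{\mathbb P}(\mathcal E).\tag{5.4}$$

Only the first $tD$ batches can have been opened. So there are at most $(t+2)^{tD}$ pairs consisting of a pattern and a subset $J\subseteq J_t$. Let $\Omega_t$ be the product of this number and the prefactor in (5.4). By (5.2),

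$$\log\Omega_t\le C_1D\lambda_t\log M,$$

where $C_1$ does not depend on $M$. Choose $M$ so that $c_0M\ge C_1\log M+10$ and $e^{-M}\le c_0$. We may assume $q\ge c_0M$.

**Step 4: Each $\mathcal G_t$ is likely.** Fix a pattern and a nonempty $J\subseteq J_t$. Let $\mathcal E$ be the event that (5.3) fails for $J$.

Under $\widetilde{\mathbb P}$, condition on $z$ and on all data outside $J$. The data in $J$ are still genuine measurements of $X^*$. The sets $R^t_J$ of the possible transcripts partition their values into at most $2^{Dq\lambda_t}$ cells. Apply Lemma 5.2 to the conditional law of $X^*$, with $a=a_t$ and $\tau=\tau_t$, and average over the conditioning.

Given $z$, the data outside $J_t$ are independent of $w$. The data in $J_t$ can be simulated from $n$ exact measurements. By Condition 4.2, the average of $F$ is therefore at most $s_t^{c_0D}$. Hence

$$\widetilde{\mathbb P}(\mathcal E)\le2s_t^{c_0D}+2e^{-Dq\lambda_t}\le4e^{-c_0MD\lambda_t}.$$

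Multiplying by $\Omega_t$, the probability that $\mathcal G_t$ is the first event to fail is at most $4e^{-10D\lambda_t}$.

**Step 5: The output.** Take $t=K+1$, so that $J_t$ is empty, and let
$$\mathcal E=\{\|\widehat X-X^*\|<\tau_{K+1}\}.$$
Under $\widetilde{\mathbb P}$, the output is independent of $w$ given $z$. Condition 4.2 with $E=\mathrm{span}(\widehat X)$ gives $\widetilde{\mathbb P}(\mathcal E)\le s_t^{c_0D}$. Together with (5.4) and Step 4, this shows

$$\mathbb P(\mathcal E)\le\sum_{t\ge1}4e^{-10D\lambda_t}<1/3 .$$

Therefore $\epsilon\ge\tau_{K+1}$, and (5.2) completes the proof. $\square$

## 6 Conclusions

In Gaussian matrix sensing, the number of correct digits can double every $2rd$ reads and cannot grow faster, unless the data are kept to nearly the target precision. The cause is the curvature of the set of low-rank matrices.

The results have three limits. The leading constant is sharp as $H(\Lambda)\to\infty$, and we do not determine the additive term of order $rd$. The proof uses Gaussian measurements and does not cover matrix completion. For an algorithm that combines large memory with random access to single measurements, our bound has $\Lambda=S/d^2$, and we do not know whether $S/(rd^3)$ is the correct value.

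## A Proofs of Specific Models

In this appendix $n=\lfloor(1-\delta/10)D\rfloor$ and $n'=D-n$. The dimension $d$ exceeds a large constant, and $s$ is below a small constant.

We first reduce Condition 4.2 to a bound on volumes of affine slices. For $z,s,\eta$ as in that condition, let $F_E$ be the closed $s$-neighborhood of

$$\{w\in\mathcal K:\mathrm{dist}(\Phi(z+\eta w),E)<s\eta^p\}.$$

**Lemma A.1.** Assume Condition 4.1. Let $\Theta$ be a measurable function of subspaces $\mathcal N\subset\mathbb R^D$ of dimension $n'$ such that

$$D^{n'/2}\,\mathrm{vol}_{n'}\big(F_E\cap(v+\mathcal N)\big)\le\Theta(\mathcal N)$$

for all $v$ and all $E$ with $\dim E\le q$. Then the probability in Condition 4.2 is at most
$$e^{CD}\big(s^{cD}+\mathbb E\,\Theta(\ker\mathcal A\Phi'(z))\big).$$

The proof is in Appendix B.3. To verify Condition 4.2 with a small enough $c_0$, it now suffices to show $\mathbb E\,\Theta\le e^{CD}s^{cD}$.

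### A.1 Proof of Theorem 4.5(a)

Put $d_0=d-r$ and $D=2rd_0$. Identify $\mathbb R^D$ with pairs $x=(U,V)$ of $d_0\times r$ matrices, with norm $\|x\|^2=(\|U\|^2+\|V\|^2)/r$. Define

$$\mathcal K=\{\|U\|_2\le1,\ \|V\|_2\le1\},\qquad\Phi(x)=\frac1{\sqrt r}\begin{bmatrix}I\\U\end{bmatrix}\begin{bmatrix}I\\V\end{bmatrix}^\top .$$

Then $\Phi(\mathcal K)\subset\mathcal X$. Let $\mathcal T$ be the set of matrices of rank at most $r$ and unit Frobenius norm.

**Condition 4.1.** The Gaussian width of $\mathcal T$ is at most $2\sqrt{rd}$. The body $\mathcal K$ has radius $\sqrt2$. A vector with law $N(0,cI/D)$ lies in $\mathcal K$ with probability at least $1/2$, which gives the volume bound. For $h=(H_1,H_2)$,

$$\sqrt r\,\Phi'(x)h=\begin{bmatrix}0\\H_1\end{bmatrix}\begin{bmatrix}I\\V\end{bmatrix}^\top+\begin{bmatrix}I\\U\end{bmatrix}\begin{bmatrix}0\\H_2\end{bmatrix}^\top .$$

This is a sum of two matrices of rank at most $r$, and its off-diagonal blocks are $H_1$ and $H_2^\top$. The remaining inequalities follow with an absolute constant $L$.

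**Condition 4.2 with $p=2$ and $q=\lfloor c_2d^2\rfloor$.** The small constant $c_2$ is fixed below.

*Isolating the quadratic term.* Write $z=(Z_1,Z_2)$, $w=(W_1,W_2)$ and $B(w)=W_1W_2^\top/\sqrt r$. The linear map $\Pi X=[-Z_1,\ I]\,X\,[-Z_2,\ I]^\top$ has norm at most $5$, and
$$\Pi\Phi(z+\eta w)=\eta^2B(w).$$
Put $E'=\Pi E$. Every point of $F_E$ has the form $w+h$ with $w\in\mathcal K$, $\|h\|\le s$ and $\mathrm{dist}(B(w),E')\le5s$.

The difference $B(w+h)-B(w)$ has nuclear norm at most $3s\sqrt r$. By Sudakov's inequality, this nuclear ball is covered by $e^{CD}$ Frobenius balls of radius $s$. Hence $F_E$ is covered by $e^{CD}$ sets of the form

$$\{w:\|w\|\le3,\ \mathrm{dist}(B(w)-Y,E')\le6s\}.$$

Take $v\perp\mathcal N$, and let $\xi$ be Gaussian on $\mathcal N$. On the part of $v+\mathcal N$ in the ball of radius $3$, the density of $v+\xi/\sqrt D$ is at least $e^{-CD}D^{n'/2}$. So the normalized slice volume in Lemma A.1 is at most $e^{CD}\sup_{E',Y,v}\Psi$, where

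$$\Psi=\mathbb E_\xi\exp\Big(-\frac D{2s^2}\,\mathrm{dist}^2\big(B(v+\xi/\sqrt D)-Y,\ E'\big)\Big)\le1 .$$

*Removing the dependence on $E'$.* For $\Gamma\in\mathbb R^{d_0\times d_0}$, define a symmetric operator $\mathcal M(\Gamma)$ on $\mathbb R^D$ by
$$\tfrac12\langle w,\mathcal M(\Gamma)w\rangle=\langle\Gamma,B(w)\rangle/\sqrt D .$$
Its singular values are $\sigma_i(\Gamma)/\sqrt{2d_0}$, each repeated $2r$ times. Let $\mathcal H(\Gamma)$ be its compression to $\mathcal N$.

Now let $\Gamma$ be Gaussian, and put $\Gamma^\perp=\Gamma-P_{E'}\Gamma$. Express the exponential in $\Psi$ as the characteristic function of $\Gamma^\perp$, and integrate over $\xi$ first. The phase is $\langle\xi,\mathcal H(\Gamma^\perp)\xi\rangle/(2s)$ plus a real affine function of $\xi$. With $j=\lfloor n'/16\rfloor$, this gives

$$\Psi\le\mathbb E_\Gamma\det\big(I+s^{-2}\mathcal H(\Gamma^\perp)^2\big)^{-1/4}\le s^{j/4}+\mathbb P_\Gamma\big(\sigma_j(\mathcal H(\Gamma^\perp))<\sqrt s\big).$$

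The event $\|P_{E'}\Gamma\|^2\le sq$ is independent of $\Gamma^\perp$ and has probability at least $s^q$. On this event, for small $c_2$,
$$\|\mathcal H(P_{E'}\Gamma)\|^2\le sqr/d_0\le sj,$$
so $\sigma_j(\mathcal H(P_{E'}\Gamma))\le\sqrt s$. Weyl's inequality now gives

$$\Psi\le s^{j/4}+s^{-q}\,\mathbb P_\Gamma\big(\sigma_{2j}(\mathcal H(\Gamma))\le2\sqrt s\big).\tag{A.1}$$

The right side depends only on $\mathcal N$. Let $\Theta$ be $e^{CD}$ times the minimum of this expression and $1$.

*Averaging over $\mathcal N$.* Put $\Sigma=(\Phi'(z)^\top\Phi'(z))^{1/2}$, whose eigenvalues lie in $[1,L]$. The kernel of $\mathcal A\Phi'(z)$ has the law of the range of $\Sigma^{-1}G$, where $G$ is a $D\times n'$ Gaussian matrix. Let $G_1,G_2$ be disjoint blocks of $8j$ columns of $G$, and put $\mathcal M'=\Sigma^{-1}\mathcal M(\Gamma)\Sigma^{-1}$. Then

$$\sigma_{2j}(\mathcal H(\Gamma))\ge\sigma_{2j}(G_1^\top\mathcal M'G_2)/\|G\|_2^2 .$$

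Put $t=s^{1/12}$. Apply Lemma C.1 in turn to $\Gamma$, $G_2$ and $G_1$. Note that $cD\le j\le D/16$ and $D\ge d$. Except with probability $t^{c_1d^2}$, we obtain

$$\sigma_{8j}(\mathcal M')\ge ct,\qquad\sigma_{4j}(\mathcal M'G_2)\ge ct^2\sqrt j,\qquad\sigma_{2j}(G_1^\top\mathcal M'G_2)\ge ct^3j .$$

If also $\|G\|_2\le\sqrt D/t$, then $\sigma_{2j}(\mathcal H(\Gamma))\ge ct^5>2\sqrt s$.

The event $\|G\|_2>\sqrt D/t$ has probability at most $t^D$, and on it we use the bound $\Theta\le e^{CD}$. Otherwise we use (A.1). For $c_2\le c_1/24$, and since $d^2\ge D$,

$$\mathbb E\,\Theta\le e^{CD}\big(s^{j/4}+t^D+s^{-q}t^{c_1d^2}\big)\le e^{CD}s^{cD}.$$

This verifies Condition 4.2.

Finally, if the constant $c$ in the theorem is small, then $b\lfloor n/b\rfloor\ge n-b\ge(2-\delta)rd$. Also $S/(bq)\le C\Lambda$. Theorem 4.3 gives $T/\lfloor n/b\rfloor\ge H(\Lambda)-C$, and the claim follows. $\square$

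### A.2 Proofs of Theorem 4.5(b) and Corollary 4.6

Let $U^*,V^*$ be the singular vectors of $X^*$. For a pair $(U,V)$, put
$$\alpha=\max\{\|(I-UU^\top)U^*\|_2,\ \|(I-VV^\top)V^*\|_2\}.$$
Call the pair *$\rho$-accurate* if $\alpha\le1/2$ and $\|X^*-P_{\mathbb T}X^*\|\le\rho$. We always have $\|X^*-P_{\mathbb T}X^*\|\le2\alpha^2$. Unless stated otherwise, each estimate below fails with probability at most $e^{-cd}$.

**Initialization.** Use $N_0=C'rd$ measurements, with $C'$ a large constant. For each batch, round the entries of $\sum_i\mathrm{sign}(y_i)A_i$ independently and without bias to the grid $\sqrt b\,\mathbb Z$. The result has norm at most $C\sqrt b\,d$, so it can be encoded in $Cd^2$ bits.

Add these matrices and divide by $N_0$. The result is the sum of $c'X^*$ with $c'\ge1/4$, a Gaussian matrix divided by $\sqrt{N_0}$, and the rounding error. The last two terms have spectral norm at most $C\sqrt{d/N_0}$. For large $C'$, the leading singular vectors $(U_0,V_0)$ therefore have $\alpha$ below any prescribed constant.

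If $\Lambda$ exceeds a large constant, we improve this pair. Put $\omega=e^{-c\Lambda}$. Record $N_0$ further measurements $(\widehat{\mathcal A},\widehat y)$, with every entry rounded independently and without bias to $\omega\mathbb Z$. By Markov's inequality,
$$\|\widehat{\mathcal A}X^*-\widehat y\|\le C\omega\sqrt{N_0}$$
with probability at least $0.99$. Choose any $X_1\in\mathcal X$ that satisfies this inequality and whose singular subspaces make angles of sine at most $1/4$ with $(U_0,V_0)$. The matrix $X^*$ is one such choice.

The entries of $\widehat{\mathcal A}$ are independent, centered and sub-Gaussian. The restricted isometry property (Candès and Plan, 2011) gives $\|X_1-X^*\|\le C\omega$. So the singular vectors of $X_1$ are $C\omega$-accurate.

In either case, $O(rd)$ reads give a $\rho$-accurate pair with $\rho$ below a prescribed constant and $\log(1/\rho)\ge c(1+\Lambda)$.

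**A stage with fresh data.** Run Algorithm 1 on a $\rho$-accurate pair with $\rho\ge c\epsilon$. Use whole batches containing between $(2+\delta/2)rd$ and $(2+\delta)rd$ new measurements. Put $\Delta=Y-P_{\mathbb T}X^*$.

Since $\dim\mathbb T\le2rd$, the restriction $\mathcal A|_{\mathbb T}$ has least singular value at least $c\sqrt{rd}$. The vector $\mathcal A(X^*-P_{\mathbb T}X^*)$ is independent of $\mathcal A|_{\mathbb T}$, and its entries are Gaussian with variance at most $\rho^2$. Hence $\|\Delta\|\le C\rho$.

The law of $\Delta$ is invariant under rotations of $\mathbb T$. Its direction is thus distributed as that of $P_{\mathbb T}G$ for Gaussian $G$, which gives $\|\Delta\|_2\le C\rho/\sqrt r$. Both bounds survive rounding the recorded numbers to $O(\log(d/\epsilon))$ bits.

We have $YV=X^*V+\Delta V$, and therefore
$$(I-U^+U^{+\top})X^*V=-(I-U^+U^{+\top})\Delta V .$$
Also $\sigma_r(X^*V)\ge1/(2\sqrt r)$. The same holds for $V^+$, so $\alpha^+\le2\sqrt r\|\Delta\|_2\le C\rho$. The new pair is $C\rho^2$-accurate, and $\|Y-X^*\|\le C\rho$.

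Each stage thus doubles $\log(1/(C\rho))$, and $H(\Lambda)+C$ stages reach accuracy $\epsilon$. The assumption on $S$ gives $H(\Lambda)\le\log_2(2+d)$, so a union bound over the stages applies.

**Reusing data.** After $O(\log\log(4r))$ stages we have $\rho\le(C_3r)^{-2}$, for any prescribed constant $C_3$. From then on, use a single further group of measurements in every stage.

This group has least singular value at least $c\sqrt{rd}$ on the fixed space $\mathbb T^*$ defined by $(U^*,V^*)$. It has norm at most $C\sqrt{rd}$ on matrices of rank at most $2r$. For $Y'\in\mathbb T$, the matrix $Y'-P_{\mathbb T^*}Y'$ has rank at most $2r$ and norm at most $2\alpha\|Y'\|$. So the lower bound on the singular value extends to every $\mathbb T$ with small $\alpha$.

It follows that $\|\Delta\|\le C\rho$ in all later stages. Using $\|\Delta\|_2\le\|\Delta\|$, the new pair is $C_3r\rho^2$-accurate. Now $\log(1/(C_3r\rho))$ doubles in each stage, and the switch costs at most one extra stage. This proves Theorem 4.5(b).

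For the lower bound in Corollary 4.6, apply Theorem 4.5(a) with $\delta/2$ and $b=\lfloor crd\rfloor$. Padding increases the number of reads by a factor of at most $1+c$.

For the upper bound, use fresh data in every stage. The running sum in the initialization takes $O(d^2\log d)$ bits. The rounded measurements take $N_0d^2\log(C/\omega)\le S/2$ bits. One stage, including rounded copies of $U$ and $V$, takes $O((rd)^2\log(d/\epsilon))$ bits. $\square$

### A.3 Proof of Corollary 4.8

We need the following lemma, which is proved in Appendix B.4.

**Lemma A.2.** For each $p\ge1$ there are $\gamma_p,c,C>0$ with the following property. Let $m\ge2$ and $s\in(0,1]$, and let $w_1,\dots,w_p$ be independent and uniform in the unit ball of $\mathbb R^m$. If $E\subset(\mathbb R^m)^{\otimes p}$ has dimension at most $\gamma_pm^p$, then
$$\mathbb P\big(\mathrm{dist}(w_1\otimes\dots\otimes w_p,E)\le s\big)\le e^{Cm}s^{cm}.$$

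(a) Take $D=d$ and $\Phi(x)=(1,x)^{\otimes k}$. Let $\mathcal K$ be the ball of radius $\rho_0\le1$, and let $\mathcal T$ be the set of unit rank-one tensors. The Gaussian width of $\mathcal T$ is $O(\sqrt d)$, and the rest of Condition 4.1 follows from the product rule.

Let $\Pi$ apply the map $(u_0,u)\mapsto u-u_0z$ to the first $p$ tensor factors, and $(u_0,u)\mapsto u_0$ to the others. It has norm at most $C$, and
$$\Pi\Phi(z+\eta w)=\eta^pw^{\otimes p}.$$
So every $w\in F_E$ satisfies $\|w\|\le2$ and $\mathrm{dist}(w^{\otimes p},\Pi E)\le Cs$.

Inside $\mathcal N$, choose $p$ mutually orthogonal subspaces of dimension $m=\lfloor n'/p\rfloor$. Let $w_1,\dots,w_p$ be the projections of $w$ onto them. Projecting each tensor factor shows that $w_1\otimes\dots\otimes w_p$ lies within $Cs$ of a fixed subspace of dimension at most $q$. Take $q=\lfloor\gamma_pm^p\rfloor$. By Lemma A.2 and Fubini's theorem, we may take $\Theta=e^{CD}s^{cD}$.

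Thus Condition 4.2 holds with order $p$. Apply Theorem 4.3 with $b=\lfloor\delta d/10\rfloor$, for which $S/(bq)\le C$.

(b) Suppose $\|z-x^*\|\le\rho\le\rho_0$. This holds initially with $z=0$. Read $\lfloor(1+\delta)d\rfloor$ new equations, and store their labels and their Taylor polynomials of degree $p-1$ at $z$. These are $O(d^p)$ numbers.

Let $\mathcal P(h)$ be the vector of these polynomials. Except with probability $e^{-cd}$, we have $\ell(\mathcal A)\le C\sqrt d$ and $\sigma_d(\mathcal A\Phi'(z))\ge c\sqrt d$. Then, for $\|h\|\le\rho$,

$$\|\mathcal P(x^*-z)-y\|\le C\sqrt d\,\rho^p,\qquad\|\mathcal P'(h)-\mathcal A\Phi'(z)\|_2\le C\sqrt d\,\rho .$$

For small $\rho_0$, it follows that $\|\mathcal P(h)-\mathcal P(h')\|\ge c\sqrt d\,\|h-h'\|$ on this ball. A minimizer $h$ of $\|\mathcal P(h)-y\|$ over the ball therefore satisfies $\|z+h-x^*\|\le C\rho^p$.

Rounding to $O(\log(d/\epsilon))$ bits adds an error of at most $c\epsilon$. So $\log_p\log(1/\epsilon)+C$ stages suffice. This number is $O(\log d)$ by the assumptions on $S$, so a union bound applies. $\square$

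## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5.1

For part 1, we have $1/\chi_\tau(u)\le s^m\exp((\sqrt m+3L)\|u\|/s)$. Completing the square gives $\varphi_s/\chi_\tau\le\exp((\sqrt m+3L)^2/2)$.

For part 2, polar coordinates bound the integral by
$$|\mathbb S^{m-1}|\,m^{m/2}\int_0^\infty\frac{e^{-t}}{\tau+t}\,dt\le e^{Cm}\log(e/\tau).$$

For part 3, the ratio $\chi_\tau(u+v)/\chi_\tau(u)$ is at most $(1+\|v\|/(\tau\sqrt m))^me^{\|v\|}$. $\square$

### B.2 Proof of Lemma 5.2

Define

$$\phi(Z)=\sup_{\dim E\le q}\int_{\mathrm{dist}(X,E)<\tau}\varphi_\nu(y-\mathcal AX)\,d\pi(X).$$

The integral is lower semicontinuous in $E$, so the supremum can be taken over a countable family. Hence $\phi$ is measurable and $\int\phi\,dZ=F$.

**Claim.** For each fixed measure $\mu\le\pi$, the random data $Z$ satisfy

$$\int\varphi_\nu(y-\mathcal AX)\,d\mu(X)\le\tfrac12e^{2a+C_0m}\int\chi_\tau(y-\mathcal AX)\,d\mu(X)+\phi(Z)\tag{B.1}$$

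with probability at least $1-e^{-aq}$.

*The claim implies the lemma.* For each cell $R$, let $\mu_R$ be the restriction of $\pi$ to $\{f_R>e^{2a+C_0m}g_{R,\tau}\}$. The probability to be bounded is
$$\theta=\sum_R\int f_R\,d\mu_R .$$
Integrate (B.1) for $\mu_R$ over $Z\in R$, and sum over $R$. For each cell, the set where (B.1) fails contributes at most $e^{-aq}$, because $\mu_R\le\pi$. Thus

$$\theta\le\tfrac12e^{2a+C_0m}\sum_R\int g_{R,\tau}\,d\mu_R+F+2^{S'}e^{-aq}\le\tfrac12\theta+F+2^{S'}e^{-aq}.$$

*Proof of the claim.* Fix $y$. For a subspace $E$ and a point $X$ with $\rho=\mathrm{dist}(X,E)\ge\tau$, put

$$\zeta=\mathcal A(X-P_EX)/\rho,\qquad\bar\rho=\sqrt{\rho^2+\nu^2},\qquad \omega_E(X)=\varphi_{\bar\rho}(y-\mathcal AP_EX).$$

Set $\omega_E(X)=0$ when $\rho<\tau$, and let $W_E=\int\omega_E\,d\mu$. Define

$$\psi_E(X)=\frac{\varphi_\nu(y-\mathcal AX)+2^{-m/2}e^{\|\zeta\|^2/4}\,\omega_E(X)}{2W_E}$$

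when $\rho\ge\tau$ and $W_E>0$, and set $\psi_E(X)=0$ otherwise.

The quantities $\omega_E$ and $W_E$ depend on $\mathcal A$ only through $\mathcal A|_E$. The value $\psi_E(X)$ depends only on the restriction of $\mathcal A$ to $E+\mathrm{span}(X)$. For Gaussian $\mathcal A$ and fixed $E,X$, the vector $\zeta$ is Gaussian and independent of $\mathcal A|_E$. So each term of the numerator has conditional mean $\omega_E(X)$, and

$$\int\mathbb E\big[\psi_E(X)\ \big|\ \mathcal A|_E\big]\,d\mu(X)\le1.\tag{B.2}$$

We first show that (B.1) holds if $\int\psi_E\,d\mu\le e^a$ for some $E$ with $\dim E\le q$. If $W_E=0$, then $\mu(\rho\ge\tau)=0$ and there is nothing to prove. Otherwise,

$$\int_{\rho\ge\tau}\varphi_\nu(y-\mathcal AX)\,d\mu\le2e^aW_E,\qquad\int e^{\|\zeta\|^2/4}\omega_E\,d\mu\le2^{m/2+1}e^aW_E .$$

By Cauchy–Schwarz, the second inequality gives
$$W_E\le2^{m/2+1}e^a\int e^{-\|\zeta\|^2/4}\omega_E\,d\mu .$$

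We have $\|y-\mathcal AX\|\le\|y-\mathcal AP_EX\|+\bar\rho\|\zeta\|$, and $(u+v)^2/6\le u^2/2+v^2/4$ for real $u,v$. Therefore

$$e^{-\|\zeta\|^2/4}\omega_E(X)\le3^{m/2}\varphi_{\sqrt3\bar\rho}(y-\mathcal AX)\le e^{Cm}\chi_\tau(y-\mathcal AX).$$

The last step uses Lemma 5.1 and $\tau\le\sqrt3\bar\rho\le3L$. Thus the part of the left side of (B.1) with $\rho\ge\tau$ is bounded by the first term on the right, for a suitable $C_0$. The part with $\rho<\tau$ is at most $\phi(Z)$.

Consequently, if (B.1) fails, then $\int\psi_E\,d\mu>e^a$ for every $E$ with $\dim E\le q$. Fix a point $X_0$, write $E_i=\mathrm{span}(X_0,\dots,X_i)$, and define

$$I=\int\prod_{i=1}^q\psi_{E_{i-1}}(X_i)\,d\mu(X_1)\cdots d\mu(X_q).$$

Integrating over $X_q,\dots,X_1$ in turn shows that $I\ge e^{aq}$ whenever (B.1) fails.

On the other hand, for fixed points the first $i-1$ factors depend only on $\mathcal A|_{E_{i-1}}$. Tonelli's theorem and repeated use of (B.2) give $\mathbb E[I\mid\mathcal AX_0]\le1$.

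Now let $X_0$ be the true signal. Given $X_0$, $\mathcal AX_0$ and $y$, the restriction of $\mathcal A$ to $X_0^\perp$ is still Gaussian. Markov's inequality proves the claim. $\square$

### B.3 Proof of Lemma A.1

Put $J=\Phi'(z)$ and write
$$\Phi(z+\eta w)=\Phi(z)+\eta Jw+\eta^2Q(w).$$
By Condition 4.1, $Q(0)=0$ and $\|Q'(w)h\|_{\mathcal T}\le L\|h\|$ on $\mathcal K$. By Lemma C.2 and (5.1), except with probability $e^{CD}s^{cD}$,

$$\sigma_n(\mathcal AJ)\ge s\sqrt D,\qquad\ell(\mathcal A)\le\sqrt D/s .$$

Fix such an $\mathcal A$ and define
$$u(w)=w+\eta(\mathcal AJ)^\dagger\mathcal AQ(w).$$
The second term has Lipschitz constant at most $L\eta/s^2\le Ls^2$ on $\mathcal K$. For small $s$, it follows that $\|u(w)-w\|\le s$ and that $u$ has a $2$-Lipschitz inverse. So $u(w)$ lies in the ball of radius $2L$ and has density at most $(2L\sqrt D)^D$.

The observations are
$$\mathcal AX=\mathcal A\Phi(z)+\eta\,\mathcal AJu(w).$$
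Hence $E$, as a function of $u(w)$, is constant on each translate of $\mathcal N=\ker\mathcal AJ$. The event in Condition 4.2 implies $u(w)\in F_E$.

The ball of radius $2L$ in $\mathcal N^\perp$ has volume at most $e^{CD}D^{-n/2}$. By Fubini's theorem, the conditional probability of the event is at most

$$(2L\sqrt D)^D\cdot e^{CD}D^{-n/2}\cdot D^{-n'/2}\,\Theta(\mathcal N)\le e^{CD}\Theta(\mathcal N).\qquad\square$$

### B.4 Proof of Lemma A.2

For $p=1$, take $\gamma_1=1/2$. The statement is then the volume bound for the $s$-neighborhood of a subspace.

Let $p\ge2$ and $\gamma_p=\gamma_{p-1}/6$. For $v$ in the unit ball, consider the linear map $Y\mapsto P_{E^\perp}(Y\otimes v)$. Let $E_v$ be the span of its right singular vectors with singular value at most $\sqrt s$. Then
$$\mathrm{dist}(Y\otimes v,E)\le s\quad\text{implies}\quad\mathrm{dist}(Y,E_v)\le\sqrt s .$$
Call $v$ *degenerate* if $\dim E_v>\gamma_{p-1}m^{p-1}$. When $w_p$ is not degenerate, the induction hypothesis applies.

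It remains to show that all degenerate vectors lie within $t=2s^{1/4}$ of one subspace of dimension at most $m/2$. The case $p=1$ then bounds their probability.

Suppose not. Then there are degenerate vectors $v_1,\dots,v_j$, with $j=\lfloor m/2\rfloor$, each farther than $t$ from the span of the preceding ones. Consider the map
$$\mathcal B(Y_1,\dots,Y_j)=\sum_iY_i\otimes v_i\quad\text{on}\quad\bigoplus_iE_{v_i}.$$
Its domain has dimension $m'\ge2\dim E$. Gram–Schmidt orthogonalization gives $\det(\mathcal B^\top\mathcal B)\ge t^{2m'}$.

On the other hand, $\|\mathcal B\|^2\le m'$ and $\|P_{E^\perp}\mathcal B\|^2\le sm'$ in Frobenius norm. Therefore

$$\sum_{i\le\dim E}\sigma_i(\mathcal B)^2+s^{-1}\sum_{i>\dim E}\sigma_i(\mathcal B)^2\le2m'.$$

The inequality of arithmetic and geometric means gives $\det(\mathcal B^\top\mathcal B)\le(2\sqrt s)^{m'}<t^{2m'}$. This is a contradiction. $\square$

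## C Auxiliary Lemmas

We use Chevet's inequality, Sudakov's inequality, and the usual bounds on extreme singular values of Gaussian and sub-Gaussian matrices (see Vershynin, 2018). We also use the following two results.

**Lemma C.1** (Szarek, 1991). There are absolute constants $c,C$ such that an $m\times m$ Gaussian matrix $G$ satisfies, for all $t>0$,
$$\mathbb P\big(\sigma_{\lceil m/2\rceil}(G)\le t\sqrt m\big)\le(Ct)^{cm^2}.$$

Consequently, suppose that $\mathcal M$ is fixed, $\sigma_m(\mathcal M)\ge\lambda$, and $G$ is Gaussian with at least $m$ columns. Then $\sigma_{\lceil m/2\rceil}(\mathcal MG)\ge\lambda t\sqrt m$, except with the same probability. To see this, restrict $\mathcal M$ to its $m$ leading singular directions.

**Lemma C.2** (Halko et al., 2011, Proposition 10.4). Let $G$ be an $n\times(n+n')$ Gaussian matrix with $n'\ge4$. For $t\ge1$,
$$\mathbb P\Big(\|G^\dagger\|_2\ge\frac{e\sqrt{n+n'}}{n'+1}\,t\Big)\le t^{-(n'+1)}.$$

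## References

Brent, R., Winograd, S. and Wolfe, P. (1973). Optimal iterative processes for root-finding. *Numerische Mathematik* 20.

Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory* 57.

Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. *COLT*.

Dudeja, R. and Hsu, D. (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Garg, S., Hastings, J., Pabbaraju, C. and Sharan, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review* 53.

Kacham, P. and Woodruff, D. (2023). Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281.

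Li, Z. and Huang, M. (2026). Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.

Luo, Y., Huang, W., Li, X. and Zhang, A. (2024). Recursive importance sketching for rank constrained least squares: algorithms and high-order convergence. *Operations Research* 72.

Lyu, X., Tal, A., Wu, H. and Yang, J. (2023). Tight time-space lower bounds for constant-pass learning. *FOCS*.

Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications* 19.

OpenAI (2026). Memory and precision in noiseless Gaussian regression, and companion preprints. github.com/openai/math.

Raz, R. (2017). A time-space lower bound for a large class of learning problems. *FOCS*.

Sharan, V., Sidford, A. and Valiant, G. (2019). Memory-sample tradeoffs for linear regression with small error. *STOC*.

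Stöger, D. and Zhu, Y. (2024). Non-convex matrix sensing: breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.

Szarek, S. (1991). Condition numbers of random matrices. *Journal of Complexity* 7.

Tong, T., Ma, C. and Chi, Y. (2021). Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *Journal of Machine Learning Research* 22.

Traub, J. (1964). *Iterative Methods for the Solution of Equations*. Prentice-Hall.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L., Zhang, X. and Gu, Q. (2017). A universal variance reduction-based catalyst for nonconvex low-rank matrix recovery. arXiv:1701.02301.

Woźniakowski, H. (1974). Maximal stationary iterative methods for the solution of operator equations. *SIAM Journal on Numerical Analysis* 11.

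Zilber, P. and Nadler, B. (2022). GNMR: a provable one-line algorithm for low rank matrix recovery. *SIAM Journal on Mathematics of Data Science* 4.
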